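# Large Spacings and Threshold Choice for Wavelet Regression after Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard wavelet thresholding of random-design data that have been interpolated by either of the two rules of Hall and Turlach. The design density is continuous and positive, and the target is piecewise smooth. For normal errors and a fixed number of neighbours, we show that no multiple of the usual threshold $(n^{-1}\log n)^{1/2}$ works down to the resolution of the data: mean integrated squared error decreases more slowly than every power of $n$. A large deviation formula for the empirical coefficients locates the breakdown at resolution of order $n/\log^2 n$, with an exact constant. It also gives the correct level-dependent threshold, whose peak is of order $n^{-1/2}\log n$. With a fixed number of neighbours, a threshold of the usual size can be used at all levels if and only if the errors are bounded. With normal errors, order $\log n$ neighbours suffice for this and $o(\log n)$ do not.

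*AMS subject classifications.* Primary 62G08; secondary 60F10, 62G30.

*Key words and phrases.* Interpolation, large deviations, mean integrated squared error, random design, spacings, universal threshold.

## 1. Introduction

A convenient way of applying wavelet methods to randomly placed data is to interpolate first and threshold afterwards. Hall and Turlach (1997) proposed two interpolation rules, each using $\nu$ observations on either side of a point. In their analysis the effect of a rule is summarized by one number, $d_\nu$. It multiplies the variance term of mean integrated squared error (MISE). It also multiplies the square of the threshold, which otherwise has the form $(n^{-1}\log n)^{1/2}$ familiar from Donoho and Johnstone (1994).

That theory stops the wavelet expansion at resolution $n^{1-\varepsilon}$. No such cutoff is needed for equally spaced normal data, and the pyramid algorithm supplies every level. It is therefore natural to ask whether $d_\nu$ remains the right adjustment down to the resolution of the data.

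We show that for normal errors no constant adjustment is adequate, even when the design density is uniform. The mechanism is as follows. A gap of length $t/n$ has probability about $e^{-t}$. Interpolation spreads only $2\nu$ errors across it, so a wavelet of matching width has a coefficient with conditional variance of order $t/n$. The chance of exceeding $\lambda n^{-1/2}$ in this way is about $\exp(-t-C\lambda^2/t)$. At the best $t$ this is exponential in $\lambda$, rather than in $\lambda^2$.

Our first theorem makes this exact on a logarithmic scale. From it we derive the risk of the conventional threshold, the resolution at which that threshold fails, and the threshold that should replace it. We also determine when lighter error tails or wider interpolation remove the difficulty.

Several other treatments of irregular design are available; see Cai and Brown (1998), Sardy, Percival, Bruce, Gao and Stuetzle (1999) and Kerkyacharian and Picard (2004). Closest to our subject is Kovac and Silverman (2000), who compute the conditional variance of each coefficient after interpolation and threshold in proportion to its square root. Our results show that ignoring the variation among these variances can cost the whole polynomial rate of convergence.

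Level-dependent thresholds for stationary correlated noise were studied by Johnstone and Silverman (1997). There the dependence on level comes from the variance, whereas here it comes from the tail. Averkamp and Houdré (2005) treat non-normal errors on a regular grid.

Two probabilistic precedents should be mentioned. The product of an exponential and a normal variable has a Weibull-type tail with exponent $2/3$. Our transition at $n/\log^2n$ is of the kind found for sums of independent Weibull-type variables by Nagaev (1969) and Brosset, Klein, Lagnoux and Petit (2020), and we borrow their separation of large from truncated summands. In our problem the summands are dependent, and at finer levels a single gap covers a fixed fraction of the wavelet, so that the shape of the wavelet enters the rate. The prominence of windows containing order $\log n$ points has an analogue for standardized increments of random walks [Kabluchko and Wang (2014)].

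## 2. Methodology

### 2.1. Model for data

We observe $Y_k=g(X_k)+\xi_k$ for $1\le k\le n$. Here $X_1<\dots<X_n$ is an ordered sample from a density $f$ that is continuous and positive on $\mathcal I=[0,1]$. Put $\gamma=\min f$.

The errors are independent and identically distributed, independent of the design, with mean $0$ and variance $1$. Other variances are handled by rescaling.

The function $g$ has $r\ge1$ continuous derivatives between finitely many *break points*, with finite one-sided limits of $g,\dots,g^{(r)}$ at each. We count $0$ and $1$ as break points and set $g=0$ outside $\mathcal I$. Put $\alpha=2r/(2r+1)$.

### 2.2. Interpolation rules

On the *gap* $(X_l,X_{l+1}]$, where $\nu\le l\le n-\nu$, the two rules of Hall and Turlach are

$$Y(x)=\frac1{2\nu}\sum_{s=-\nu+1}^{\nu}Y_{l+s},\tag{2.1}$$

$$Y(x)=\frac1\nu\sum_{s=1}^{\nu}\frac{(x-X_{l-s+1})Y_{l+s}+(X_{l+s}-x)Y_{l-s+1}}{X_{l+s}-X_{l-s+1}}.\tag{2.2}$$

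The interpolant is continued horizontally to the ends of $\mathcal I$ and is zero outside $\mathcal I$. For either rule, $Y=\sum_kw_kY_k$ with $0\le w_k\le1/\nu$ and $\sum_kw_k=1$ on $\mathcal I$.

Let $d=d_\nu$ be the value of $E(\int w_k)^2$ for a doubly infinite design with independent standard exponential spacings. For rule (2.1), $d=1+(2\nu)^{-1}$. We always assume $\nu=n^{o(1)}$, and usually that $\nu$ is fixed.

### 2.3. The wavelet estimator

Let $\phi$ and $\psi$ be continuous orthonormal father and mother wavelets supported in $[-c,c]$, with $\int x^s\psi=0$ for $0\le s<r$. Put $H=\sup|\psi|$. Take $p\asymp n^{1/(2r+1)}$ and $p_i=2^ip$, and define

$$\phi_j(x)=p^{1/2}\phi(px-j),\qquad \psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j).$$

Write $b_j,b_{ij}$ for the coefficients of $g$, and $\hat b_j,\hat b_{ij}$ for those of $Y$. The estimator is

$$\hat g=\sum_j\hat b_j\phi_j+\sum_{0\le i<q}\sum_j\hat b_{ij}I(|\hat b_{ij}|\ge\delta_i)\psi_{ij},\qquad \delta_i=\lambda_i(\gamma n)^{-1/2}.$$

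We require $p_q/n^\alpha\to\infty$, and allow $q=\infty$. The assumptions made so far are called conditions (C). A *conventional threshold* is one with $\lambda_i^2=D\log n$ for all $i$, where $D>0$ is constant.

Let $M_n=E\int_{\mathbb R}(\hat g-g)^2$. The Hall–Turlach approximation to $M_n$ is

$$M_n^0=D_1n^{-1}p+D_2p^{-2r}\asymp n^{-\alpha},$$

where

$$D_1=d\int_{\mathcal I}f^{-1},\qquad D_2=\frac{(\int x^r\psi)^2}{(r!)^2(1-2^{-2r})}\int_{\mathcal I}(g^{(r)})^2 .$$

The interpolated noise is $W=\sum_kw_k\xi_k$, with coefficients $W_{ij}=\int W\psi_{ij}$. We measure level $i$ by

$$m_i=\gamma n/p_i,$$

which is the expected number of design points per unit of wavelet scale where the design is sparsest. Put $x_{ij}=j/p_i$, $\ell=\nu\log^3n$ and $\rho_i=p_i^{-1}\log n+\ell/n$. We call $(i,j)$ *interior* if $\rho_i\le x_{ij}\le1-\rho_i$.

### 2.4. The variance that gaps can generate

A *cluster* on a compact interval $J$ of positive length is a finite nondecreasing list of points of $J$ in which each endpoint occurs at least $\nu$ times. The interpolation rule defines weights $w_k$ on every nonempty gap of the list. The *energy* of the cluster is $\sum_k(\int_Jw_k\psi)^2$.

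Let $K(a)$ be the supremum of the total energy of finitely many clusters on disjoint intervals of total length at most $a$. This is a bounded nondecreasing function, with limit $K(\infty)$. Put

$$\omega^2=\sup_{a>0}K(a)/a .$$

We verify in Section 3.1 that $0<\omega^2\le(2\nu)^{-1}$, and that for both rules

$$K(a)\le\frac{H^2a^2}{2\nu},\qquad K(a)\sim\frac{H^2a^2}{2\nu}\quad\text{as }a\to0.\tag{2.3}$$

For rule (2.1), with the first supremum taken over disjoint intervals $J_s$,

$$K(a)=\frac1{2\nu}\sup_{\sum|J_s|\le a}\sum_s\Big(\int_{J_s}\psi\Big)^2,\qquad \omega^2=\frac1{2\nu}\sup_J\frac{(\int_J\psi)^2}{|J|}.\tag{2.4}$$

Now define $v_m(t)=d+mK(t/m)$ and

$$\Gamma(m,\lambda)=\inf_{t\ge0}\Big\{t+\frac{\lambda^2}{2v_m(t)}\Big\},\qquad \Lambda(m,T)^2=\sup_{0\le t\le T}2(T-t)\,v_m(t).\tag{2.5}$$

These are inverse functions: $\Gamma(m,\lambda)\ge T$ if and only if $\lambda\ge\Lambda(m,T)$, and $\Gamma\{m,\Lambda(m,T)\}=T$. Since $d\le v_m(t)\le d+\omega^2t$,

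$$\frac{2^{1/2}\lambda}{\omega}-\frac d{\omega^2}\le\Gamma(m,\lambda)\le\frac{\lambda^2}{2d},\qquad 2dT\le\Lambda(m,T)^2\le2dT+\tfrac12\omega^2T^2.\tag{2.6}$$

### 2.5. Main theoretical results

All four theorems hold for both interpolation rules. The first describes a single coefficient.

**Theorem 2.1.** *Assume* (C), *with normal errors and fixed $\nu$. Let $\lambda$ and an interior pair $(i,j)$ vary with $n$ so that $m=nf(x_{ij})/p_i\to\infty$, $\lambda\to\infty$ and $\lambda=O(\log n)$. Then*

$$-\log P\big[\{nf(x_{ij})\}^{1/2}|W_{ij}|\ge\lambda\big]\sim\Gamma(m,\lambda).$$

To describe the conventional threshold, put $\Phi(\beta)=\max_{0\le y\le1}(1-y)(1+\beta y^2)$.

**Theorem 2.2.** *Assume* (C), *with normal errors, fixed $\nu$ and $\lambda_i^2=\lambda^2=D\log n$.*

(i) *If $p_qn^{-1}\log^2n\to\infty$, then $M_n=n^{-o(1)}$ for every $D$. If $p_q\ge n$, then $-\log M_n\sim\inf_{i<q}\Gamma(m_i,\lambda)$, and*

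$$2^{1/2}+o(1)\le\frac{-\omega\log M_n}{(D\log n)^{1/2}}\le\frac32+o(1).\tag{2.7}$$

(ii) *Suppose that $q$ is finite and $m_{q-1}/\log^2n\to\mu\in(0,\infty]$. Put*

$$D_*=2\alpha d\,\Phi\Big(\frac{\alpha^2H^2}{2\nu d\mu}\Big).$$

*If $D>D_*$, then $M_n\sim M_n^0$. If $D<D_*$ and $m_{q-1}=n^{o(1)}$, then $M_n\ge n^{-\alpha+\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

The function $\Lambda$ supplies the correct threshold.

**Theorem 2.3.** *Assume* (C), *with normal errors and fixed $\nu$.*

(i) *Take $\lambda_i=\Lambda(m_i,u\log n)$ for a constant $u>0$. If $u>\alpha$, then $M_n\sim M_n^0$, even when $q=\infty$. If $u<\alpha$ and $p_q\ge n$, then $M_n/M_n^0\to\infty$.*

(ii) *Let maxima and suprema run over interior pairs. Along any sequence of levels with $m_i\to\infty$ and $m_i=n^{o(1)}$,*

$$\frac{(\gamma n)^{1/2}\max_j|W_{ij}|}{\Lambda(m_i,\log n)}\to1\quad\text{in probability}.\tag{2.8}$$

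*Over all levels together,*

$$\frac23+o_p(1)\le\frac{(\gamma n)^{1/2}\sup_{i,j}|W_{ij}|}{\omega\log n}\le2^{-1/2}+o_p(1).\tag{2.9}$$

Finally, we determine what allows a conventional threshold to be used at all levels.

**Theorem 2.4.** *Assume* (C), *with $p_q\ge n$ and $\lambda_i^2=D\log n$.*

(i) *Let $\nu$ be fixed. If the error distribution has bounded support, then $M_n\sim M_n^0$ for all sufficiently large $D$. Otherwise $M_n=n^{-o(1)}$ for every $D$.*

(ii) *Let the errors be normal. If $\liminf\nu/\log n>0$, then $M_n=O(n^{-\alpha})$ for all sufficiently large $D$. If $\nu=o(\log n)$, then $M_n=n^{-o(1)}$ for every $D$.*

### 2.6. Discussion

**Remark 2.1** (Shape of the threshold). By (2.3), $K(a)\asymp\min(a,1)^2$. Hence

$$\Lambda(m,\log n)^2\asymp\log n+\min(m\log n,\;m^{-1}\log^3n).$$

As the resolution increases, $\lambda_i$ has its usual order until $m_i$ falls to about $\log^2n$. It then rises to order $\log n$, reached when $m_i\asymp\log n$, and falls again. At the peak the wavelets are about as wide as the largest gaps.

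**Remark 2.2** (The critical resolution). We have $\Phi(\beta)=1$ exactly when $\beta y(1-y)\le1$ on $[0,1]$, that is, when $\beta\le4$. Thus $D_*$ equals $2\alpha d$, the constant that Hall and Turlach prescribe for resolutions near $n^{1-\varepsilon}$, if and only if

$$\mu\ge\frac{\alpha^2H^2}{8\nu d}.$$

As $\mu$ passes below this value, the maximizing $y$ jumps from $0$ to $1/2$. The cheapest route to a false exceedance then changes abruptly, from a typical stretch of design to one containing a long gap.

**Remark 2.3** (Other designs and thresholds). For equally spaced design and fixed $\nu$, every $W_{ij}$ has variance $O(n^{-1})$, by (3.1) below, so normal errors produce no heavy tail. Thus random and regular designs differ by much more than the factor $d_\nu$. The coefficient-dependent thresholds of Kovac and Silverman also escape the heavy tail, since for normal errors $W_{ij}$ divided by its conditional standard deviation is exactly normal.

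**Remark 2.4** (The maximal-spacing threshold). Hall and Turlach suggest the empirical threshold $\hat\delta=(AUS^2)^{1/2}$, where $U$ is the largest spacing, $S^2$ is the sample variance and $A$ is constant. Substituting it for $\delta_i$ does not remove the difficulty.

To see this, take $g=0$, normal errors, fixed $\nu$ and $p_q\ge n$. The loss is nonincreasing in the threshold and is at most $\int W^2$, which has bounded second moment. Also $\hat\delta$ lies below some conventional threshold with probability $1-O(n^{-1})$. By (2.7), the MISE is at least $\exp\{-C(\log n)^{1/2}\}-O(n^{-1/2})$.

**Remark 2.5** (Scope). The results are asymptotic, and concern the estimator defined by integrals rather than its approximation on a grid. In (2.6), the term $\frac12\omega^2\log^2n$ overtakes $2d\log n$ only when $\log n>4d/\omega^2\ge8\nu d$. There is therefore no conflict with good numerical performance of conventional thresholds in moderate samples.

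## 3. Proof of Theorem 2.1

### 3.1. Preliminaries

We write $C$ for positive constants whose value may change. Put $L_k=\int w_k$ and

$$Q(h)=\sum_k\Big(\int w_kh\Big)^2,$$

which is the variance of $\int Wh$ given the design. Then $Q^{1/2}$ is a seminorm. Because the weights are nonnegative and sum to one, for any measurable set $B$ we have

$$Q(h)\le\Big(\int|h|\Big)^2,\qquad Q(hI_B)\le\sum_k\int_Bw_k\int_Bw_kh^2\le\Big(\max_k\int_Bw_k\Big)\int_Bh^2.\tag{3.1}$$

For $2\nu<k\le n-2\nu$, the weight $w_k$ is supported on the $2\nu$ gaps between $X_{k-\nu}$ and $X_{k+\nu}$, and

$$L_k\le(X_{k+2\nu-1}-X_{k-2\nu+1})/(2\nu).\tag{3.2}$$

This is immediate for rule (2.1). For rule (2.2) and $x>X_k$, a nonzero value of $\nu w_k(x)$ has the form $(b-x)/(b-X_k)$ with $b\le X_{k+2\nu-1}$, and this expression increases with $b$. The case $x<X_k$ is symmetric. So $\nu w_k$ lies under a tent of height one on $[X_{k-2\nu+1},X_{k+2\nu-1}]$, which gives (3.2).

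For these $k$, the quantity $L_k$ depends only on the $4\nu-2$ spacings in that interval. It is a sum of terms, each a spacing multiplied by a constant or by a ratio of positive linear combinations of spacings. Consequently, multiplying each spacing by $1+o(1)$ multiplies $L_k$ by $1+o(1)$.

The same arguments apply to clusters, where the tent gives $L_k\le|J|/(2\nu)$. By (3.1),

$$K(a)\le\min\Big\{\frac a{2\nu},\ \frac{H^2a^2}{2\nu},\ \Big(\int|\psi|\Big)^2\Big\}.$$

A cluster consisting only of $\nu$ copies of each endpoint has $2\nu$ weights, each with integral $|J|/(2\nu)$. Placing it at a maximum of $|\psi|$ completes the proof of (2.3).

For rule (2.1), such clusters give "$\ge$" in (2.4). For "$\le$", note that weights whose indices are congruent modulo $2\nu$ equal $(2\nu)^{-1}$ times indicators of nonoverlapping intervals, and sum over the $2\nu$ classes.

We need two further bounds. Set $X_k=0$ for $k\le0$ and $X_k=1$ for $k>n$. For $x\in(X_l,X_{l+1}]$ let $\bar L(x)=\nu^{-1}(X_{l+4\nu+1}-X_{l-4\nu})$. Every $k$ with $w_k(x)>0$ has $L_k\le\bar L(x)$, so $Q(h)\le\int_{\mathcal I}h^2\bar L$ by (3.1). Binomial tail bounds give $P\{n\bar L(x)>z\}\le Ce^{-z/C}$, uniformly in $x$ and $\nu$. Jensen's inequality now yields

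$$E\big[\{nQ(h)\}^s\big]\le C_s\qquad\text{whenever }\int h^2=1\text{ and }s\ge1.\tag{3.3}$$

Let $\Omega$ be the event that every subinterval of $\mathcal I$ of length $\ell/n$ contains more than $9\nu$ design points. Then $P(\Omega^c)\le\exp(-C^{-1}\log^3n)$ for large $n$. On $\Omega$ there are more than $\nu$ design points on each side of the support of an interior wavelet. Rescale the whole design, add $\nu$ copies of each end of $\mathcal I$, and regard the result as one cluster. This shows that

$$Q(\psi_{ij})\le K(\infty)/p_i\qquad\text{on }\Omega,\text{ for interior }(i,j).\tag{3.4}$$

### 3.2. Large deviations of the conditional variance

For the rest of Section 3, $\nu$ is fixed, $(i,j)$ is interior and $m=nf(x_{ij})/p_i\to\infty$. Note that $m/n\to0$.

Change scale to $y=p_ix-j$, and let $\tilde Q$ be the version of $Q$ for the rescaled design. Put

$$V=nf(x_{ij})Q(\psi_{ij})=m\tilde Q(\psi).$$

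The expected number of rescaled points in a fixed bounded set $B$ is $\{1+o(1)\}m|B|$.

**Lemma 3.1.** *We have $V\to d$ in probability, and the same holds with $\phi$ in place of $\psi$. If $t\to\infty$ and $t=O(\log^2n)$, then for each $\varepsilon\in(0,1)$ and all large $n$,*

$$P\{V>(1+\varepsilon)v_m(t)\}\le e^{-(1-\varepsilon)t},\tag{3.5}$$

$$P\{V>(1-\varepsilon)v_m(t)\}\ge e^{-(1+\varepsilon)t}.\tag{3.6}$$

By passing to subsequences we may assume that $t/m$ converges in $[0,\infty]$. The next three steps treat the possible limits.

### 3.3. Gaps much shorter than the wavelet

Suppose $t/m\to0$. By (2.3),

$$v_m(t)\sim d+H^2t^2/(2\nu m).$$

Let $F$ be the design distribution function and $x_0=(j-c-1)/p_i$. The values $F(X_k)-F(x_0)$, taken modulo one, form a uniform sample. We may therefore write their order statistics as $T_k/T_{n+1}$, where $T_k=Z_1+\dots+Z_k$ and the $Z_k$ are independent standard exponential variables.

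Renumber the design points starting from the first one to the right of $x_0$. Put $N=\lceil(2c+2)m\rceil$. For $0<\zeta\le1/2$, let $\mathcal G$ be the event

$$|T_{n+1}-n|\le n^{3/4},\qquad\max_{k\le N}|T_k-k|\le\zeta m.$$

The exponential maximal inequality gives

$$P(\mathcal G^c)\le C\exp(-\zeta^2m/C)+C\exp(-n^{1/2}/C).\tag{3.7}$$

On $\mathcal G$ there are at least $N$ points to the right of $x_0$, because $(i,j)$ is interior. The first $N$ rescaled spacings equal $\{1+o(1)\}Z_k/m$. Here and in (3.8), the $o(1)$ terms have uniform nonrandom bounds.

Only indices $3\nu\le k\le N-3\nu$ then contribute to $V$, and the sums below run over this range. For such $k$, the rescaled weight is supported within $\zeta+o(1)$ of $k/m-c-1$. Its integral is $\{1+o(1)\}L_k^*/m$, where $L_k^*$ is $L_k$ computed from the spacings $Z$. The sequence $L_k^*$ is stationary and $(4\nu-1)$-dependent, with $E(L_k^*)^2=d$. By (3.2), $E\exp(L_k^*)<\infty$.

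Let $\psi_k^-$ and $\psi_k^+$ be the least and greatest values of $|\psi|$ on the neighbourhood of $k/m-c-1$ just described. If $\psi_k^->0$, then $\psi$ has constant sign there. Hence, on $\mathcal G$,

$$\frac{1+o(1)}m\sum_k(\psi_k^-L_k^*)^2\le V\le\frac{1+o(1)}m\sum_k(\psi_k^+L_k^*)^2.\tag{3.8}$$

If $\zeta\to0$, then $m^{-1}\sum_k(\psi_k^\pm)^2\to1$. Taking $\zeta=m^{-1/4}$ and applying Chebyshev's inequality proves that $V\to d$ in probability. The argument applies equally to $\phi$.

When $t\le m^{1/4}$, both $v_m(t)$ and $v_m(m^{1/4})$ tend to $d$. Then (3.6) follows from what has just been proved, and (3.5) follows from its version at $t=m^{1/4}$. So it suffices to treat $t\ge m^{1/4}$ with $t=o(m)$ and $t=O(n^{1/4})$. Take $\zeta=(t/m)^{1/4}$, which makes $P(\mathcal G^c)=o(e^{-2t})$.

*Upper bound.* Fix a small $\eta>0$. Call $k$ *exceptional* if one of the $4\nu-2$ spacings determining $L_k^*$ exceeds $\eta t$. Let $G$ be the sum of all spacings that enter some exceptional $L_k^*$.

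Each exceptional $L_k^*$ is at most $G/(2\nu)$, by (3.2). Their sum is at most $G$, since the weights sum to one. Their squares therefore sum to at most $G^2/(2\nu)$.

If $G>t$, then some set of at most $N_0=8\nu\lceil1/\eta\rceil$ spacings has sum exceeding $t$. Indeed, either $\lceil1/\eta\rceil$ spacings exceed $\eta t$, or $G$ itself involves at most $N_0$ spacings. Since $\log N=o(t)$,

$$P(G>t)\le N^{N_0}P(T_{N_0}>t)=e^{-\{1+o(1)\}t}.$$

For the other indices put $U_k=(\psi_k^+L_k^*)^2I(k\text{ is not exceptional})$, and let $\theta=(4\eta H^2t)^{-1}$. A nonexceptional $L_k^*$ is at most $2\eta t$, so $\theta U_k\le L_k^*/2$. Using $e^x\le1+x+x^2e^x$ for $x\ge0$, we get

$$Ee^{\theta U_k}\le\exp\{\theta d(\psi_k^+)^2+C\theta^2\}.$$

Within each residue class modulo $4\nu$ the $U_k$ are independent. Apply Hölder's inequality across the classes to $E\exp\{\theta\sum U_k/(4\nu)\}$, and then Markov's inequality. This gives

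$$P\Big\{\sum_kU_k>d\sum_k(\psi_k^+)^2+CN\theta+4\nu t/\theta\Big\}\le e^{-t}.$$

Since $N\theta=o(m)$, it follows from (3.8) that, outside an event of probability $e^{-\{1+o(1)\}t}$,

$$V\le\{1+o(1)\}\Big\{d+\Big(\frac1{2\nu}+16\nu\eta\Big)\frac{H^2t^2}m\Big\}.$$

Taking $\eta$ small proves (3.5).

*Lower bound.* Choose $l$ so that $l/m-c-1$ converges to a maximizer of $|\psi|$. Condition on $Z_l>t$, which has probability $e^{-t}$. The $2\nu$ weights that are nonzero on this gap then have $L_k^*\ge\{1+o_p(1)\}t/(2\nu)$ and $\psi_k^-\to H$. The terms on the left of (3.8) that do not involve $Z_l$ contribute $d+o_p(1)$. Because $P(\mathcal G^c)=o(e^{-2t})$, this proves (3.6).

### 3.4. Gaps comparable with the wavelet

Suppose $t/m\to a\in(0,\infty)$. Then $K(t/m)$ is bounded away from zero and $v_m(t)\sim mK(t/m)$.

*Upper bound.* Fix $a'\in((1-\varepsilon)a,a)$. Divide $[-c-a-2,\,c+a+2]$ into cells of equal length $\eta<1/2$, with $a'(1+2\eta^{1/2})<a$. Call a cell *sparse* if it contains fewer than $\nu$ rescaled design points.

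A given collection of cells of total length exceeding $a'$ is entirely sparse with probability at most $\exp[-\{1+o(1)\}ma']$, by the binomial formula. The number of collections is fixed. So, outside an event of probability at most $e^{-(1-\varepsilon)t}$, the sparse cells have total length at most $a'$. Assume that this is so.

Let $B$ be the union of those maximal runs of sparse cells that meet $[-c,c]$ and have length at least $\eta^{1/2}$. There are at most $a'\eta^{-1/2}$ such runs, and each is flanked by two cells that are not sparse. Let $B^+$ be the closure of the union of $B$ with these flanking cells. Then $|B^+\setminus B|\le2a'\eta^{1/2}$, and $|B^+|\le t/m$ for large $n$.

Make each component of $B^+$ into a cluster, using its design points and $\nu$ copies of each endpoint. On $B$ the cluster weights agree with the true weights, because each flanking cell contains at least $\nu$ points. The triangle inequality and the first part of (3.1), applied to the clusters, give

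$$\tilde Q(\psi I_B)^{1/2}\le K(t/m)^{1/2}+2a'H\eta^{1/2}.$$

The cells lying wholly within any one gap belong to a single sparse run. Therefore each gap meets $[-c,c]\setminus B$ in a set of length at most $\eta^{1/2}+2\eta$. Within $[-c,c]$, each weight is at most $1/\nu$ and is nonzero on at most $2\nu$ gaps. By the second part of (3.1),

$$\tilde Q(\psi I_{B^c})\le2(\eta^{1/2}+2\eta).$$

Thus $\tilde Q(\psi)^{1/2}\le K(t/m)^{1/2}+C\eta^{1/4}$, and (3.5) follows on taking $\eta$ small.

*Lower bound.* Fix $a''\in(a,(1+\varepsilon)a)$. Choose clusters on disjoint intervals with union $B$, such that $|B|\le a''$ and the total energy exceeds $(1-\varepsilon/4)K(a'')$. Take $\eta$ so small that the $\eta$-neighbourhoods of distinct cluster points are disjoint.

Let $\mathcal E$ be the event that each of these neighbourhoods contains exactly as many design points as the multiplicity of its centre, and that the rest of $B$ contains none. By the multinomial formula,

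$$P(\mathcal E)\ge\exp[-\{1+o(1)\}m(a''+C\eta)].$$

Given $\mathcal E$, the other points are an independent sample from the design distribution restricted to the complement of the $\eta$-neighbourhood of $B$.

Let $B'$ be the union of the design gaps that correspond to nonempty gaps of the clusters. With conditional probability tending to one, every other gap meeting $[-c,c]$ has length at most $5\eta$. In that case $\tilde Q(\psi I_{(B')^c})\le10\eta$.

On a nonempty gap the denominators in (2.2) are positive, so the integrals of $w_k\psi$ over it depend continuously on the points. Hence, uniformly on $\mathcal E$, $\tilde Q(\psi I_{B'})$ converges to the total energy as $\eta\to0$. Since $K(a'')\ge K(t/m)$ eventually, taking $\eta$ small proves (3.6).

### 3.5. Gaps much longer than the wavelet

If $t/m\to\infty$, then $v_m(t)\sim mK(\infty)$. Inequality (3.5) follows from (3.4), because $P(\Omega^c)=o(e^{-t})$. Inequality (3.6) follows from Section 3.4, applied with $am$ in place of $t$ for a large constant $a$. This completes the proof of Lemma 3.1. ∎

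### 3.6. Conclusion

Put $S=\{nf(x_{ij})\}^{1/2}W_{ij}$. Given the design, $S$ is normal with mean zero and variance $V$. Write $\Gamma=\Gamma(m,\lambda)$. By (2.6), $\Gamma\to\infty$ and $\Gamma=O(\log^2n)$.

Let $1/\varepsilon\ge2$ be an integer and put $t_s=s\varepsilon\Gamma$. Divide the range of $V$ at the points $(1+\varepsilon)v_m(t_s)$ for $1\le s\le1/\varepsilon$. By (3.5),

$$P(|S|\ge\lambda)\le e^{-(1-\varepsilon)\Gamma}+2\sum_{s=1}^{1/\varepsilon}\exp\Big\{-(1-\varepsilon)t_{s-1}-\frac{\lambda^2}{2(1+\varepsilon)v_m(t_s)}\Big\}.$$

Since $t_{s-1}+\lambda^2/\{2v_m(t_s)\}\ge(1-\varepsilon)\Gamma$, the right side is at most $(1+2/\varepsilon)e^{-(1-\varepsilon)^2\Gamma}$.

In the other direction, $v_m$ is nondecreasing, so there is $t\ge\varepsilon\Gamma$ with

$$t+\lambda^2/\{2v_m(t)\}\le(1+2\varepsilon)\Gamma.$$

A standard normal variable exceeds $z\ge0$ in absolute value with probability at least $C_\varepsilon^{-1}e^{-(1+\varepsilon)z^2/2}$. Together with (3.6), this gives $P(|S|\ge\lambda)\ge C_\varepsilon^{-1}e^{-(1+C\varepsilon)\Gamma}$. Letting $\varepsilon\to0$ proves the theorem. ∎

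Because the sequences were arbitrary, Theorem 2.1 holds uniformly over interior pairs and over $\lambda\le C\log n$, provided $m$ and $\lambda$ exceed a given divergent sequence.

## 4. Proofs of Theorems 2.2–2.4

### 4.1. Reduction to false exceedances

In all three theorems, $\inf_i\lambda_i\to\infty$ and $\sup_i\lambda_i=O(\log n)$. Call $(i,j)$ *irregular* if $x_{ij}$ is within $\rho_i$ of a break point. Call it *regular* if $x_{ij}\in\mathcal I$ and it is not irregular. All other pairs have $b_{ij}=\hat b_{ij}=0$ for large $n$. Define

$$R_i(s)=\sum_{j:\,(i,j)\text{ regular}}E\{W_{ij}^2I(|W_{ij}|\ge s\delta_i)I_\Omega\},$$

and put $R(s)=\sum_{i<q}R_i(s)$ and $A_n=\sum_jEQ(\phi_j)$.

**Lemma 4.1.** *Under* (C) *and these conditions on $\lambda_i$, for each $\varepsilon\in(0,1/2]$,*

$$\tfrac12R(1+\varepsilon)-o(n^{-\alpha})\le M_n-A_n-D_2p^{-2r}\le2R(1-\varepsilon)+o(n^{-\alpha}).$$

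*Moreover $M_n=O(1)$ and $A_n=O(p/n)$. For fixed $\nu$, $A_n\sim D_1p/n$.*

*Proof.* We have $\int\hat g^2\le\int Y^2$, and the conditional variance of $W(x)$ is at most one. The conditional risk given the design is therefore bounded. Thus $M_n=O(1)$, and $\Omega^c$ contributes negligibly. We work on $\Omega$ and use Parseval's identity.

Write $Y=g+\Delta+W$. The function $\Delta$ is bounded, and is $O(\ell/n)$ at distances exceeding $\ell/n$ from the break points. Hence $\int\Delta^2=O(\ell/n)$.

The father wavelets contribute $A_n+O(\ell/n)$. By (3.3), $A_n=O(p/n)$. For fixed $\nu$, Lemma 3.1 and (3.3) give $nf(j/p)EQ(\phi_j)\to d$ uniformly over interior $(0,j)$. Only $O(\log n)$ other terms are nonzero, so $A_n\sim D_1p/n$.

At each level a bounded number of wavelets straddle a break point, and these have $b_{ij}^2=O(p_i^{-1})$. The others have $b_{ij}^2=O(p_i^{-2r-1})$. Thus $\sum_jb_{ij}^2=O(p_i^{-1})$, and the levels $i\ge q$ contribute $o(n^{-\alpha})$.

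For an irregular pair with $i<q$, the squared error is at most

$$2(\hat b_{ij}-b_{ij})^2+2\min(\delta_i^2,b_{ij}^2).$$

The squared coefficients of $\Delta$ sum to $O(\ell/n)$. There are $O(\ell)$ irregular pairs with $p_i\le n$, and each has $Q(\psi_{ij})\le\ell/n$ and $\delta_i^2=O(n^{-1}\log^2n)$. Irregular wavelets with $p_i>n$ are supported within $3\ell/n$ of the break points. By Bessel's inequality their $W_{ij}^2$ have total mean $O(\ell/n)$, and their $b_{ij}^2$ sum to $O(1/n)$. So all irregular pairs together contribute at most $n^{-1+o(1)}$.

For a regular pair put $B_{ij}=\int\Delta\psi_{ij}$. Its squared error is

$$b_{ij}^2+\{(W_{ij}+B_{ij})^2-b_{ij}^2\}\,I(|W_{ij}+B_{ij}+b_{ij}|\ge\delta_i).\tag{4.1}$$

Taylor expansion gives, uniformly over regular pairs,

$$b_{ij}=p_i^{-r-1/2}\Big\{\frac{g^{(r)}(x_{ij})}{r!}\int x^r\psi+o(1)\Big\}.$$

The first terms of (4.1) therefore sum to $D_2p^{-2r}+o(n^{-\alpha})$. Also $|b_{ij}|+|B_{ij}|=O(n^{-1/2})=o(\delta_i)$. For large $n$ the second term of (4.1) thus lies between

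$$\tfrac12W_{ij}^2I\{|W_{ij}|\ge(1+\varepsilon)\delta_i\}\quad\text{and}\quad2W_{ij}^2I\{|W_{ij}|\ge(1-\varepsilon)\delta_i\}.$$

Summing and taking expectations proves the lemma. ∎

### 4.2. Contribution of a single level

In Sections 4.2–4.4 the errors are normal and $\nu$ is fixed. Put $\Gamma_i=\Gamma(m_i,\lambda_i)$. By (2.6), $\inf_i\Gamma_i\to\infty$.

For $s\ge1$ we have

$$\Gamma(sm,s^{1/2}\lambda)=\inf_{a\ge0}\Big[sma+\frac{\lambda^2}{2\{d/s+mK(a)\}}\Big].$$

Hence both $\Gamma(sm,s^{1/2}\lambda)$ and $\Gamma(m,s^{1/2}\lambda)$ lie between $\Gamma(m,\lambda)$ and $s\Gamma(m,\lambda)$.

Apply Theorem 2.1 with $s=f(x_{ij})/\gamma$. For any sequence $\bar m\to\infty$, uniformly over interior pairs with $m_i\ge\bar m$,

$$\{1+o(1)\}\Gamma_i\le-\log P(|W_{ij}|\ge\delta_i)\le\{1+o(1)\}\gamma^{-1}f(x_{ij})\Gamma_i.\tag{4.2}$$

Replacing $\delta_i$ by $(1\pm\varepsilon)\delta_i$ changes these bounds by at most a factor $(1\pm\varepsilon)^2$. It follows that, for small $\varepsilon$, large $n$ and $m_i\ge\bar m$,

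$$m_i^{-1}e^{-(1+4\varepsilon)\Gamma_i}\le R_i(1+\varepsilon)\le R_i(1-\varepsilon)\le m_i^{-1}e^{-(1-4\varepsilon)\Gamma_i}.\tag{4.3}$$

For the upper bound in (4.3), note that $n^{1/2}W_{ij}$ has bounded moments of every order, by (3.3). Hölder's inequality then gives $E(W_{ij}^2I_{\mathcal A})\le C_\varepsilon n^{-1}P(\mathcal A)^{1-\varepsilon}$ for every event $\mathcal A$. For the lower bound, keep only the regular $j$ with $f(x_{ij})\le(1+\varepsilon)\gamma$. There are at least $p_i/C_\varepsilon$ of these, and $P(\Omega^c)$ is negligible because $\Gamma_i=O(\log^2n)$.

At the finest levels we use (3.4) instead. With $z_i=\lambda_i^2/\{2m_iK(\infty)\}$, normal tail bounds give, for every level and every interior pair,

$$P(|W_{ij}|\ge\delta_i,\ \Omega)\le2e^{-z_i},\qquad R_i(1-\varepsilon)\le C_\varepsilon e^{-(1-2\varepsilon)z_i}.\tag{4.4}$$

### 4.3. Proof of Theorem 2.2

(i) If $p_qn^{-1}\log^2n\to\infty$, there is a level $i<q$ with $m_i/\log n\to\infty$ and $m_i=o(\log^2n)$. By (2.3), $v_{m_i}(\eta\log n)\to\infty$ for each $\eta>0$. Hence $\Gamma_i=o(\log n)$. Lemma 4.1 and (4.3) give $M_n=n^{-o(1)}$.

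Now suppose $p_q\ge n$. Choose $a$ so that $\omega_1^2=K(a)/a$ is close to $\omega^2$, and put $t_0=\lambda/(2^{1/2}\omega_1)$. Some level $i<q$ has $t=am_i$ within a factor $2^{1/2}$ of $t_0$. At this level,

$$\Gamma_i\le t+\frac{\lambda^2}{2\omega_1^2t}=t_0\Big(\frac t{t_0}+\frac{t_0}t\Big)\le\frac{3\lambda}{2\omega_1}.$$

Together with (2.6), this places $\omega\lambda^{-1}\inf_{i<q}\Gamma_i$ between $2^{1/2}+o(1)$ and $3/2+o(1)$.

Levels with $m_i<\lambda^{1/2}$ have $\Gamma_i\ge\lambda^{3/2}/C$, so they do not affect the infimum. By (4.4) they contribute at most $C\exp(-\lambda^{3/2}/C)$ to $R(1-\varepsilon)$.

For the other levels use (4.3). Their factors $m_i^{-1}$ have bounded sum, so $-\log M_n\ge\{1+o(1)\}\inf_{i<q}\Gamma_i$. At a minimizing level we have $\Gamma_i=O(\lambda)$, so some $t=O(\lambda)$ has $v_{m_i}(t)\ge\lambda/C$. By (2.3) this forces $m_i=O(\lambda)$, and hence $m_i^{-1}=e^{-o(\lambda)}$. The lower bound in (4.3) now gives $-\log M_n\sim\inf_{i<q}\Gamma_i$, and (2.7) follows.

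(ii) Fix $u>0$. For $t\le u\log n$ and $i<q$, (2.3) gives

$$v_{m_i}(t)\le d+H^2t^2/(2\nu m_{q-1}),$$

with asymptotic equality, uniformly in $t$, when $i=q-1$. Therefore

$$\max_{i<q}\Lambda(m_i,u\log n)^2\sim\Lambda(m_{q-1},u\log n)^2\sim2ud\,\Phi\Big(\frac{u^2H^2}{2\nu d\mu}\Big)\log n.$$

The coefficient of $\log n$ is continuous in $u$ and equals $D_*$ at $u=\alpha$.

If $D>D_*$, there is thus $u>\alpha$ such that $\Gamma_i\ge u\log n$ for all $i<q$ and large $n$. If $D<D_*$, there is $u<\alpha$ such that $\Gamma_{q-1}\le u\log n$ for large $n$. In each case (4.3) and Lemma 4.1 give the stated conclusion. ∎

### 4.4. Proof of Theorem 2.3

Take $\lambda_i=\Lambda(m_i,u\log n)$, so that $\Gamma_i=u\log n$. Put $\bar m=(\log n)^{1/2}$. For $m_i<\bar m$, the choice $t=(\log n)^{3/4}$ in (2.5) shows that, uniformly,

$$z_i\ge\{1+o(1)\}\,u\log n\,\Big\{1+\frac d{m_iK(\infty)}\Big\}.$$

Since $m_i$ decreases geometrically, for each fixed $s>0$ we obtain

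$$\sum_{i:\,m_i<\bar m}(1+m_i^{-1})e^{-sz_i}\le n^{-su+o(1)}.\tag{4.5}$$

(i) If $u>\alpha$, then (4.3)–(4.5) give $R(1-\varepsilon)=o(n^{-\alpha})$ for small $\varepsilon$. If $u<\alpha$ and $p_q\ge n$, apply the lower bound in (4.3) at a level with $m_i\asymp\log n$. Lemma 4.1 completes both cases.

(ii) If $u>1$, then (4.2), (4.4), (4.5) and a union bound show that, with probability tending to one, $|W_{ij}|<\delta_i$ for all interior pairs.

Next let $u<1$, and take a level with $m_i\to\infty$ and $m_i=n^{o(1)}$. Fix a compact subinterval of $(0,1)$ on which $f\le(1+\varepsilon)\gamma$. Within it choose $n^{1-o(1)}$ wavelets of this level whose supporting intervals remain disjoint after a margin of length $\ell/n$ is added on each side.

Let $\mathcal E_j$ be the event that both margins contain at least $\nu$ design points and $|W_{ij}|\ge\delta_i$. It depends only on the design points and errors in the enlarged interval. By (4.2), $P(\mathcal E_j)\ge n^{-(1+2\varepsilon)u}$ for large $n$. The same argument gives this bound, for the same wavelets and threshold, at every sample size within $n^{2/3}$ of $n$.

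If the sample size is Poisson with mean $n$, the events $\mathcal E_j$ are independent. For small $\varepsilon$, the probability that none occurs is then at most $\exp(-n^\varepsilon)$. Conditioning the Poisson size to equal $n$ multiplies this bound by $O(n^{1/2})$. Hence $\max_j|W_{ij}|\ge\delta_i$ with probability tending to one.

To let $u\to1$, take $T\le T'\le2T$. From (2.5),

$$0\le\Lambda(m,T')^2-\Lambda(m,T)^2\le2(T'-T)v_m(2T).$$

Because $K(a)\asymp\min(a,1)^2$, we also have $\Lambda(m,T)^2\ge Tv_m(T/2)\ge Tv_m(2T)/C$. So $\Lambda(m,uT)/\Lambda(m,T)\to1$ as $u\to1$, uniformly in $m$ and $T$. This proves (2.8).

The upper bound in (2.9) follows from the case $u>1$ and (2.6). For the lower bound, take $a$ and $\omega_1$ as in Section 4.3, and put $T=\log n$. Some level has $t=am_i\in[T/3,2T/3]$, and there

$$\Lambda(m_i,T)^2\ge2(T-t)t\omega_1^2\ge\tfrac49\omega_1^2T^2.$$

Apply (2.8) at this level and let $\omega_1\to\omega$. ∎

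### 4.5. Proof of Theorem 2.4

Put $\lambda=(D\log n)^{1/2}$. For a regular pair write

$$S=(\gamma n)^{1/2}W_{ij}=\sum_ka_k\xi_k,\qquad a_k=(\gamma n)^{1/2}\int w_k\psi_{ij}.$$

*Lower bounds.* In both negative assertions $\nu=o(\log n)$. Fix $\eta>0$ and choose a level with $\eta\log n\le m_i<2\eta\log n$. Let $J$ be an interval on which $|\psi|\ge H/2$.

Consider the event that $\Omega$ holds and that, in the rescaled design, the middle third of $J$ is empty while each outer third contains at least $2\nu$ points. It has probability at least $e^{-Cm_i}$, where $C$ does not depend on $\eta$.

On this event, the $2\nu$ weights that are nonzero on the middle third are supported in $J$, where $\psi$ has constant sign. Their $|a_k|$ therefore sum to at least $H|J|m_i^{1/2}/6$.

For normal errors, the conditional variance of $S$ is then at least $m_i/(C\nu)$. The conditional probability that $|S|\ge2\lambda$ is at least

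$$C^{-1}\exp(-CD\nu/\eta)=n^{-o(1)}.$$

For fixed $\nu$ and unbounded errors, some $|a_k|$ is at least $m_i^{1/2}/C$. Let $S'$ be a conditionally independent copy of $S$. Then $S-S'$ is the sum of $a_k(\xi_k-\xi_k')$ and an independent symmetric variable. So, given the design,

$$P(|S|\ge2\lambda)\ge\tfrac12P(|S-S'|\ge4\lambda)\ge\tfrac14P\{|\xi_1-\xi_2|\ge C(D/\eta)^{1/2}\}>0.$$

The last bound does not depend on $n$.

In both cases $R(2)\ge n^{-C\eta-o(1)}$. Since $\eta$ is arbitrary, Lemma 4.1 gives $M_n=n^{-o(1)}$.

*Bounded errors.* Suppose $|\xi_k|\le b$ and $\nu$ is fixed. The constants in this paragraph and the next do not depend on $D$. We have $|S|\le bm_i^{1/2}\int|\psi|$, so only levels with $m_i\ge\lambda^2/C$ contribute to $R(1/2)$.

At these levels use the representation of Section 3.3, with $\zeta=1/2$. On $\mathcal G$ we have $|a_k|\le Cm_i^{-1/2}L_k^*$ for $O(m_i)$ indices, and the other $a_k$ vanish. By convexity, $Ee^{s\xi_k}\le\cosh(bs)$. Hölder's inequality across residue classes gives

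$$E(e^{\theta S}I_{\mathcal G})\le\prod_k\big\{E\cosh^{4\nu}(C\theta m_i^{-1/2}L_k^*)\big\}^{1/(4\nu)}\le e^{C\theta^2}$$

whenever $|\theta|\le m_i^{1/2}/C$. Take $\pm\theta$ equal to a small multiple of $\lambda$, and use (3.7). This yields $P(|S|\ge\lambda/2)\le Cn^{-D/C}$ for large $n$.

By (3.3), $ES^4\le C$. The Cauchy–Schwarz inequality then gives $R_i(1/2)\le Cm_i^{-1}n^{-D/C}$. For large $D$, therefore, $R(1/2)=o(n^{-\alpha})$, and Lemma 4.1 proves that $M_n\sim M_n^0$.

*Wide interpolation.* Suppose the errors are normal and $\liminf\nu/\log n>0$. For a sufficiently large $C$, with probability $1-O(n^{-2})$ every subinterval of $\mathcal I$ of length $C\nu/n$ contains more than $9\nu$ design points. By Bessel's inequality the complementary event contributes $O(n^{-2})$ to $R(1/2)$.

On the event itself $\max_kL_k\le C/n$, and (3.1) gives $Q(\psi_{ij})\le C\min(n^{-1},p_i^{-1})$. Level $i$ therefore contributes at most

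$$C\exp\{-C^{-1}\lambda^2\max(1,m_i^{-1})\},$$

with $C$ independent of $D$. The sum over all levels is $O(n^{-D/C}\log n)$, which is $o(n^{-\alpha})$ for large $D$. Lemma 4.1 now gives $M_n=O(n^{-\alpha})$. ∎
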